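# Steep Descent or Stationarity by Superiorization of Projection Methods with Nonsmooth Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor and Zaslavski proved that a superiorized string-averaging projection method with a convex objective either converges to a constrained minimizer or is eventually strictly Fejér monotone with respect to a set of minimizers. We ask how the second alternative shows in the objective function values, and whether a test on these values can exclude it.

We prove that a nonstationary limit is always approached steeply. Up to a penalty for infeasibility, late objective values exceed the limit value in proportion to the remaining step-sizes. This holds for all summable step-sizes, strings and weights, and in an averaged form for nonconvex semismooth objectives. For a single constraint set, we deduce a backtracking rule that uses one subgradient per iteration, strictly decreases the objective, and makes every cluster point stationary. For semialgebraic data every bounded run converges, although its length may be infinite. For two constraint sets, the customary nonascent test can force a nonoptimal limit.

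**Keywords** Armijo rule, dynamic string-averaging projections, nonascent test, objective function reduction, semialgebraic functions, semismoothness, superiorization methodology.

**Mathematics Subject Classification** 90C26, 90C30, 49J52, 65K05.

## 1 Introduction

**What superiorization leaves open.** The superiorization methodology (SM) inserts small objective-reducing steps between the iterations of a feasibility-seeking algorithm. The step-sizes are summable, so the iterates still converge to a feasible point, but this point need not be optimal. Censor and Zaslavski [1] described what happens when it is not. For a convex objective and the dynamic string-averaging projection (DSAP) method, the iterates eventually move strictly closer to a set of constrained minimizers. Their algorithm also omits the test on objective values that earlier versions of the SM applied to every step.

Distances to unknown minimizers cannot be observed, whereas objective values can. We therefore ask what a nonoptimal limit implies about these values, and whether a test on them can prevent it.

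**Contribution.** Theorem 4.1 shows that a run can stall at a nonstationary point only if its objective values, penalized for infeasibility, fall steeply to the very end. The constants are sharp and convexity is not needed. For linear equations and a convex objective, a nonoptimal limit is therefore strictly better than the result of switching off the perturbations at any late iteration (Corollary 4.1).

This suggests choosing steps that decrease the objective by little compared with their size. Our main result, Theorem 4.2, shows that this works for a single constraint set. A modified Armijo rule makes every cluster point of projected steepest descent stationary, for every semismooth objective. For semialgebraic data, every bounded run converges. Examples show where these statements stop being true.

**Related work.** The theorem of [1] was extended to more general operators in [4]. An alternative for the distance between the perturbed and unperturbed sequences appears in [5]. These results concern distances and convex objectives. The comparison of the two limits from a common starting point is also studied in [6, 7]. Our first estimate is related to the directional asymptotics of Fejér monotone sequences in [8].

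Steepest descent can stall at a nonoptimal kink, both with exact line searches [9] and with Armijo–Wolfe line searches [10]. The closest antecedent of our rule is due to Asl and Overton [10]. For one family of convex piecewise linear functions, they observed that maximal Armijo steps succeed if the Armijo parameter is small enough for the function at hand.

Descent methods with general guarantees for nonsmooth nonconvex functions change the search direction. They use bundles [11], gradient sampling [12], regularized subgradients [13] or dense sets of directions [14]. The subgradient method with preassigned steps has guarantees for semialgebraic functions [15, 16], but it is not a descent method. We keep the steepest descent direction and change only the step-size.

With a constant Armijo parameter, our test is the strong descent condition of [17]. Together with the Łojasiewicz inequality [19], such conditions give finite length, but in the nonsmooth case they do not give a stationary limit [18]. Our parameter tends to zero, and we bound the diameter of the run instead of its length.

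**Paper structure.** Section 2 recalls the SM and its test, and Section 3 contains preliminaries. The algorithms and theorems are stated in Section 4. Proofs and examples are in Section 5, and conclusions in Section 6.

## 2 The Superiorization Methodology and Its Test

Let $C_1,\dots,C_m\subseteq\mathbb R^J$ be closed convex sets with nonempty intersection $C$, and let $\phi:\mathbb R^J\to\mathbb R$ be locally Lipschitz. The underlying problem is

$$\text{minimize}\ \{\phi(x)\mid x\in C\}.\tag{1}$$

One iteration of a superiorized algorithm starts from $y^k=y^{k,0}$, produces perturbed points $y^{k,1},\dots,y^{k,N_k}$, and applies a feasibility-seeking operator to the last of them. In the customary version [3], a trial step is accepted only if it passes the *nonascent test*

$$\phi(y^{k,n+1})\le\phi(y^k).\tag{2}$$

The version in [1] accepts every step.

For nonconvex $\phi$, we replace optimality by stationarity, as defined below. We say that a run *stalls* if it converges to a nonstationary point. For convex $\phi$, this is the second alternative of [1].

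## 3 Preliminaries

We write $B(x,r)$ for the closed ball, $d(x,C)$ for the distance and $P_C$ for the projection. For $x\in C$, the tangent and normal cones are $T_C(x)$ and $N_C(x)$. We use the standard expansions [22]

$$P_C(x+\alpha v)=x+\alpha P_{T_C(x)}(v)+o(\alpha)\quad(\alpha\downarrow0),\tag{3}$$

$$d(x+v,C)=d(v,T_C(x))+o(\|v\|)\quad(v\to0).\tag{4}$$

The Clarke subdifferential $\partial\phi$ [21] has nonempty compact convex values and a closed graph, and it is bounded by any local Lipschitz constant. Moreover,

$$\phi(x+\alpha v)\le\phi(x)+\alpha\max_{s\in\partial\phi(x)}\langle s,v\rangle+o(\alpha)\quad(\alpha\downarrow0).\tag{5}$$

**Definition 3.1.** For $x\in C$, let $g(x)$ be the element of least norm in $\partial\phi(x)+N_C(x)$, and let $\sigma(x):=\|g(x)\|$. The point $x$ is *stationary* if $\sigma(x)=0$. If $g(x)=s_*+\nu_*$ with $s_*\in\partial\phi(x)$ and $\nu_*\in N_C(x)$, we call $s_*$ a *steepest subgradient* at $x$.

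Write $g=g(x)$ and $\sigma=\sigma(x)$. Minimality gives $\langle g,s+\nu\rangle\ge\sigma^2$ for all $s\in\partial\phi(x)$ and $\nu\in N_C(x)$. Since $N_C(x)$ is a cone, it follows that

$$\langle g,s\rangle\ge\sigma^2,\qquad\langle g,\nu\rangle\ge0,\qquad\langle g,\nu_*\rangle=0,\qquad\|s_*\|^2=\sigma^2+\|\nu_*\|^2.\tag{6}$$

In particular, $-g\in T_C(x)$. The orthogonal decomposition $-s_*=-g+\nu_*$ then shows that $P_{T_C(x)}(-s_*)=-g$. The function $\sigma$ is lower semicontinuous on $C$, because $\partial\phi$ is locally bounded and both $\partial\phi$ and $N_C$ have closed graphs.

**Definition 3.2.** The function $\phi$ is *regular* at $x$ if every $s\in\partial\phi(x)$ satisfies

$$\phi(y)\ge\phi(x)+\langle s,y-x\rangle-o(\|y-x\|).$$

It is *semismooth* at $x$ if

$$\sup_{s\in\partial\phi(y)}|\phi(y)-\phi(x)-\langle s,y-x\rangle|=o(\|y-x\|).$$

Convex functions have both properties everywhere. Differences of convex functions are semismooth, and so are all locally Lipschitz semialgebraic functions [20].

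We need the following standard facts of semialgebraic geometry; see, e.g., [23].

**Proposition 3.1.**

(i) A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, if $\phi$ and $C$ are semialgebraic, then so are the graphs of $\partial\phi$ and $N_C$.

(ii) A semialgebraic set-valued map with nonempty values has a semialgebraic selection.

(iii) A semialgebraic function $f$ of $\varepsilon>0$ is given, for small $\varepsilon$, by a convergent Puiseux series, and so it is $C^1$ there. If $f>0$, then $f(\varepsilon)>\varepsilon^p$ for some $p>0$ and all small $\varepsilon$. If $f$ is bounded, then $f'(\varepsilon)=o(\varepsilon^{-\theta})$ for some rational $\theta\in\,]0,1[$.

We now recall the DSAP method. A *string* is a vector $t=(t_1,\dots,t_q)$ with entries in $\{1,\dots,m\}$, and $P[t]:=P_{C_{t_q}}\cdots P_{C_{t_1}}$. Fix $\bar q\ge m$ and $\Delta\in\,]0,1/m[$. Let $\mathcal M_*$ consist of the pairs $(\Omega,w)$ in which $\Omega$ is a set of strings of length at most $\bar q$ that together contain every index, and $w:\Omega\to[\Delta,1]$ has sum one. The operator $P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t]$ satisfies

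$$\|P_{\Omega,w}(y)-x\|\le\|y-x\|\quad\text{for all }y\in\mathbb R^J,\ x\in C.\tag{7}$$

**Theorem 3.1** [2, Theorem 12]. If $(\Omega_k,w_k)\in\mathcal M_*$ and $\sum_k\|b^k\|<\infty$, then every sequence with $y^{k+1}=P_{\Omega_k,w_k}(y^k+b^k)$ converges to a point of $C$.

## 4 The Superiorized Algorithm Without and With a Test

The first algorithm is that of [1], with Clarke subgradients.

**Algorithm 4.1. The superiorized DSAP algorithm**

**(0) Initialization:** Choose a natural number $N$ and $y^0\in\mathbb R^J$.

**(1) Iterative step:** Given $y^k$, choose $N_k\in\{1,\dots,N\}$ and put $y^{k,0}=y^k$.

**(1.1) Perturbations:** For $n=0,\dots,N_k-1$, choose $\beta_{k,n}\in\,]0,1]$, subject to $\sum_k\sum_n\beta_{k,n}<\infty$. If $0\in\partial\phi(y^{k,n})$, put $y^{k,n+1}=y^{k,n}$. Otherwise choose $s^{k,n}\in\partial\phi(y^{k,n})$ and put

$$y^{k,n+1}=y^{k,n}-\alpha_{k,n}s^{k,n},\qquad\alpha_{k,n}:=\beta_{k,n}/\|s^{k,n}\|.$$

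**(1.2) Feasibility step:** Choose $(\Omega_k,w_k)\in\mathcal M_*$ and put $y^{k+1}=P_{\Omega_k,w_k}(y^{k,N_k})$.

By Theorem 3.1, every run converges to a point of $C$.

**Theorem 4.1.** Let $y^*$ be the limit of a run of Algorithm 4.1. Let $L$ be a Lipschitz constant of $\phi$ near $y^*$, and put $\Phi:=\phi+L\,d(\cdot,C)$. Exactly one of the following holds.

(a) $y^*$ is stationary.

(b) $\sigma:=\sigma(y^*)>0$, the numbers $\lambda_k:=\sum_{j\ge k}\sum_n\alpha_{j,n}$ are positive and finite for large $k$, and the following two statements hold.

(b1) If $\phi$ is regular at $y^*$, then

$$\liminf_{k\to\infty}\frac{\Phi(y^k)-\phi(y^*)}{\lambda_k}\ge\sigma^2.\tag{8}$$

(b2) If $\phi$ is semismooth at $y^*$, then

$$\liminf_{k\to\infty}\frac1{\lambda_k^2}\Big(d(y^k,C)^2+\sum_{j\ge k}\sum_n\alpha_{j,n}\big(\Phi(y^{j,n})-\phi(y^*)\big)\Big)\ge\frac{\sigma^2}2.\tag{9}$$

Both constants are attained when $\phi$ is linear and nonconstant, $C=\mathbb R^J$, $N=1$ and $\beta_{k,0}=(k+1)^{-2}$. The theorem allows individual steps to increase $\phi$. It also allows geometric step-sizes, where one step is comparable to all the remaining ones together.

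For affine constraints the penalty can be removed.

**Corollary 4.1.** Suppose that all $C_i$ are affine, that case (b) holds, and that $\phi$ is regular at $y^*$. Let $x^{[k]}$ be the limit of the unperturbed DSAP method started at $y^k$. Then

$$\phi(x^{[k]})-\phi(y^*)\ge(\sigma^2-o(1))\lambda_k.$$

In particular, $\phi(y^*)<\phi(x^{[k]})$ for all large $k$.

We now replace summability by a test. Fix trial steps $1\ge\eta_0>\eta_1>\cdots>0$ and a nondecreasing function $c:\,]0,1]\to\,]0,1[$ such that

$$\eta_\ell\to0,\qquad\eta_{\ell+1}/\eta_\ell\to1,\qquad\lim_{\beta\downarrow0}c(\beta)=0.\tag{10}$$

For convergence of the whole sequence we also require that $c$ vanish more slowly than every power:

$$\lim_{\beta\downarrow0}\beta^{\delta}/c(\beta)=0\quad\text{for every }\delta>0.\tag{11}$$

For example, one may take $\eta_\ell=e^{-\sqrt\ell}$ and $c(\beta)=1/(2-\log\beta)$.

**Algorithm 4.2. The tested version for one constraint set**

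**(0) Initialization:** Choose $y^0\in C$.

**(1) Iterative step:** If $y^k$ is stationary, stop. Otherwise let $s^k$ be a steepest subgradient at $y^k$, and put $y^k(\beta):=P_C(y^k-\beta s^k/\|s^k\|)$.

**(1.1) Test:** Let $\beta_k$ be the first $\beta$ among $\eta_0,\eta_1,\dots$ that satisfies

$$\phi(y^k(\beta))\le\phi(y^k)-c(\beta)\,\sigma(y^k)\,\|y^k(\beta)-y^k\|.\tag{12}$$

**(1.2) Update:** Put $y^{k+1}=y^k(\beta_k)$.

**Remark 4.1.**

1. An infinite run with $\sum_k\beta_k<\infty$ is a run of Algorithm 4.1 with $m=N=1$.
2. Where $\phi$ is continuously differentiable, $s^k=\nabla\phi(y^k)$. If also $C=\mathbb R^J$, then (12) is Armijo's test with parameter $c(\beta)$. At a kink, the algorithm needs a steepest subgradient rather than an arbitrary one.
3. Unlike (2), the test is applied after the projection. The search restarts from $\eta_0$ in every iteration.
4. The same choice of $\eta_\ell$ and $c$ serves for all problems.

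Our main result is the following.

**Theorem 4.2.** Let $\phi$ be locally Lipschitz and semismooth everywhere, and assume (10). Then Algorithm 4.2 is well defined and strictly decreases $\phi$. If it does not stop, then:

(i) every cluster point of $\{y^k\}$ is stationary;

(ii) if $\phi$ and $C$ are semialgebraic and (11) holds, then either $\|y^k\|\to\infty$ or $\{y^k\}$ converges to a stationary point.

Part (ii) cannot be proved by showing finite length. Take $\phi(x)=|x_1|+x_2^2/4$ and $C=\mathbb R^2$, and fix $y^0_2\ne0$. The trial steps are countable, so only countably many values of $y_1^0$ lead to an iterate on the line $x_1=0$. For all other values, $y_2^{k+1}=(1-\alpha_k/2)y_2^k$ with $0<\alpha_k\le\beta_k\le1$. Convergence to the minimizer then forces $\sum_k\beta_k=\infty$.

## 5 The Main Results: Steep Descent or Stationarity

### 5.1 Auxiliary results

The first lemma concerns a run of Algorithm 4.1 with limit $y^*$. Put

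$$z^j:=y^{j,N_j},\qquad d_k:=d(y^k,C),\qquad\tau_k:=\sum_{j\ge k}\sum_n\beta_{j,n},$$

$$R_k:=\|y^k-y^*\|+\tau_k,\qquad A_j:=\|z^j-y^*\|^2-\|y^{j+1}-y^*\|^2.$$

**Lemma 5.1.** All points $y^{j,n}$ with $j\ge k$ lie in $B(y^*,R_k)$, and $R_k\le2d_k+2\tau_k$. Moreover, $A_j\ge0$ and

$$\sum_{j\ge k}A_j\le R_k^2,\qquad2\langle z^j-y^{j+1},x-y^*\rangle\le A_j\quad\text{for all }x\in C.\tag{13}$$

**Proof.** By (7), $\|y^{j,n}-x\|\le\|y^k-x\|+\tau_k$ for $x\in C$ and $j\ge k$. Taking $x=y^*$ gives the first claim. Taking $x=P_C(y^k)$ and letting $j\to\infty$ gives $\|y^k-y^*\|\le2d_k+\tau_k$, which is the second.

Also by (7), $A_j\ge0$. Since $R_j\ge\|z^j-y^*\|+\tau_{j+1}$, we get $R_j^2-R_{j+1}^2\ge A_j$, and this telescopes. The last inequality is the expansion of $\|y^{j+1}-x\|^2\le\|z^j-x\|^2$. ∎

The next two lemmas concern Algorithm 4.2.

**Lemma 5.2.** If $y^k$ is not stationary, then all small $\beta>0$ satisfy (12), and $\phi(y^{k+1})<\phi(y^k)$.

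**Proof.** Write $g=g(y^k)$, $\sigma=\|g\|$ and $\alpha=\beta/\|s^k\|$. By (3), $y^k(\beta)=y^k-\alpha g+o(\alpha)$. By (5) and (6),

$$\phi(y^k(\beta))\le\phi(y^k)-\alpha\sigma^2+o(\alpha).$$

The decrease required in (12) is $o(\alpha)$, because $c(\beta)\to0$. Finally, $y^{k+1}=y^k$ would imply $-s^k\in N_C(y^k)$, that is, stationarity. Hence the decrease in (12) is strict. ∎

Let $x\in C$, let $L$ be a Lipschitz constant of $\phi$ on $B(x,3)$, and let $\mu>0$. We call a ball $B(x,r)$ with $0<r\le1$ *$\mu$-good* if the following two conditions hold.

**(G1)** There is a unit vector $u$ such that $\langle s+\nu,u\rangle\ge\mu$ whenever $y,y'\in C\cap B(x,2r)$, $s\in\partial\phi(y)$, $\nu\in N_C(y')$ and $\|\nu\|\le L$.

**(G2)** $|\phi(y)-\phi(x)-\langle s,y-x\rangle|\le\mu r/32$ whenever $y\in B(x,r)$ and $s\in\partial\phi(y)$.

If $\phi$ is semismooth at $x$ and $\sigma(x)>\mu$, then all small balls centered at $x$ are $\mu$-good. Indeed, (G1) holds with $u=g(x)/\sigma(x)$ by (6), compactness and closedness of the graphs. Condition (G2) follows from semismoothness.

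The next lemma shows that the distance travelled in leaving a good ball is paid for by a decrease of $\phi$, however short the individual steps are.

**Lemma 5.3.** Consider an infinite run of Algorithm 4.2. Let $B(x,r)$ be $\mu$-good, let $h:=\mu r/(32L)$, and suppose that $\|y^k-x\|\le r/2$.

(i) If $y^i\in B(x,r)$ for all $i\ge k$, then $\sum_i\beta_i<\infty$.

(ii) Otherwise, let $j>k$ be the first index with $y^j\notin B(x,r)$, and put $D:=\max\{\phi(x),\phi(y^k)\}-\phi(y^j)$. Then

$$\max_{k\le i\le j}\|y^i-y^k\|\le\frac{40\,D}{\mu\,c(h)}.\tag{14}$$

**Proof.** Condition (G1) with $\nu=0$ gives $\mu\le L$, so $h\le r/32$. Put $\alpha_i:=\beta_i/\|s^i\|$ and $\delta_i:=\|y^{i+1}-y^i\|\le\beta_i$. Since $y^i\in C$, we can write

$$y^{i+1}=y^i-\alpha_i(s^i+\nu^i),\qquad\nu^i\in N_C(y^{i+1}),\qquad\|\nu^i\|\le\|s^i\|.$$

By (G1),

$$\langle y^i-y^{i+1},u\rangle\ge\mu\alpha_i\quad\text{whenever }y^i,y^{i+1}\in B(x,2r).\tag{15}$$

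In case (i), this gives $\sum_{i\ge k}\beta_i\le L\sum_{i\ge k}\alpha_i\le2rL/\mu$.

For (ii), put $E:=D/(\mu c(h))$. Call a step $i\in\{k,\dots,j-1\}$ *long* if $\delta_i>h$, and *short* otherwise. By (G1) and the last identity in (6), $\sigma(y^i)\ge\mu$ for these $i$. By (12), a long step decreases $\phi$ by at least $c(h)\mu\delta_i$. Hence

$$\sum_{i\text{ long}}\delta_i\le E.\tag{16}$$

We claim that $r\le24E$. If $\delta_{j-1}>r$, this follows from (16). Otherwise $y^k,\dots,y^j\in B(x,2r)$, and (15) gives $\sum_{i=k}^{j-1}\alpha_i\le3r/\mu$. A long step then increases the squared distance to $x$ by at most $3r\delta_i$.

For a short step, we use successively $\langle\nu^i,y^{i+1}-x\rangle\ge0$, the bound $\delta_i\le h$, condition (G2), and $\phi(y^i)\ge\phi(y^j)$:

$$\begin{aligned}
\|y^{i+1}-x\|^2-\|y^i-x\|^2&\le2\langle y^{i+1}-y^i,y^{i+1}-x\rangle\\
&\le2\alpha_i\langle s^i,x-y^{i+1}\rangle\\
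&\le2\alpha_i\big(\langle s^i,x-y^i\rangle+Lh\big)\\
&\le2\alpha_i\big(\phi(x)-\phi(y^i)+\mu r/16\big)\\
&\le2\alpha_i(D+\mu r/16).
\end{aligned}$$

Summing over all the steps, and using $D/\mu\le E$, we obtain

$$\tfrac34r^2\le3rE+\frac{6r}{\mu}\Big(D+\frac{\mu r}{16}\Big)\le9rE+\tfrac38r^2.$$

This proves the claim. It follows that $h\le E$, so $\delta_{j-1}\le E$ whether this step is long or short. The left-hand side of (14) is therefore at most $\frac32r+\delta_{j-1}\le37E$. ∎

The last lemma provides good balls of polynomial size. Its first assertion is a Łojasiewicz inequality of the kind proved in [19]. We include the standard argument, since we need it for the sum $\partial\phi+N_C$.

**Lemma 5.4.** Let $\phi$ and $C$ be semialgebraic, let $\bar x\in C$, and let $L$ be a Lipschitz constant of $\phi$ on $B(\bar x,4)$. Suppose that

$$K_\varepsilon:=\{y\in C\cap B(\bar x,1)\mid\phi(y)=\phi(\bar x)+\varepsilon\}$$

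is nonempty for all small $\varepsilon>0$. Then there are $\theta\in\,]0,1[$ and $p>0$ such that, for all small $\varepsilon>0$:

(i) $\sigma>\varepsilon^\theta$ on $K_\varepsilon$;

(ii) each $y\in K_\varepsilon$ lies in $B(x,r/2)$ for some $\varepsilon^\theta$-good ball $B(x,r)$ with $x\in K_\varepsilon$ and $r\ge\varepsilon^p$.

**Proof.** (i) The function $\sigma$ attains its minimum on the compact set $K_\varepsilon$. Select, semialgebraically in $\varepsilon$, a minimizer $y(\varepsilon)$ and a decomposition $g(y(\varepsilon))=s(\varepsilon)+\nu(\varepsilon)$ as in Definition 3.1. By Proposition 3.1, these selections are $C^1$ for small $\varepsilon$, and $\|y'(\varepsilon)\|<\varepsilon^{-\theta}$ for some rational $\theta\in\,]0,1[$.

Semismoothness at $y(\varepsilon)$ gives

$$\varepsilon'-\varepsilon=\langle s(\varepsilon'),y(\varepsilon')-y(\varepsilon)\rangle+o(|\varepsilon'-\varepsilon|),$$

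so $\langle s(\varepsilon),y'(\varepsilon)\rangle=1$. The function $\varepsilon'\mapsto\langle\nu(\varepsilon),y(\varepsilon')\rangle$ has a maximum at $\varepsilon$, so $\langle\nu(\varepsilon),y'(\varepsilon)\rangle=0$. Thus $1\le\sigma(y(\varepsilon))\|y'(\varepsilon)\|$, which proves (i).

(ii) Let $\rho(\varepsilon)$ be the supremum of the numbers $\rho\in\,]0,1]$ for which (ii) holds with $r\ge\rho$ in place of $r\ge\varepsilon^p$. By (i), every point of $K_\varepsilon$ is the center of an $\varepsilon^\theta$-good ball. Finitely many of the concentric open balls of half the radius cover $K_\varepsilon$. Hence $\rho(\varepsilon)>0$.

Conditions (G1) and (G2) are first-order and $\theta$ is rational, so the function $\rho(\cdot)$ is semialgebraic. Proposition 3.1(iii) now gives $\rho(\varepsilon)>\varepsilon^p$. ∎

### 5.2 Proof of Theorem 4.1

**Proof.** Suppose that $\sigma>0$, and normalize so that $y^*=0$ and $\phi(0)=0$. Write $g=g(0)=s_*+\nu_*$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform over the iterates that follow $y^k$.

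By (6) and the closed graph property,

$$\langle g,s\rangle\ge\sigma^2-o(1)\quad\text{for all }s\in\partial\phi(y^{j,n}),\ j\ge k.$$

For large $k$, these subgradients therefore have norms in $[\sigma/2,L]$. So $\lambda_k$ is defined, positive and finite, and $\tau_k\le L\lambda_k$. By Lemma 5.1,

$$R_k=O(\lambda_k+d_k).\tag{17}$$

*The direction of arrival.* Telescoping gives $y^k=q^k+p^k$, where

$$q^k:=\sum_{j\ge k}\sum_n\alpha_{j,n}s^{j,n},\qquad p^k:=\sum_{j\ge k}(z^j-y^{j+1}).$$

Here $\|q^k\|\le\tau_k$, $\|p^k\|\le R_k$, and

$$\langle g,q^k\rangle\ge(\sigma^2-o(1))\lambda_k.\tag{18}$$

Let $\varepsilon>0$. Since $-g\in T_C(0)$, there are $x\in C$ and $M>0$ with $\|g+Mx\|\le\varepsilon$. By (13),

$$\langle g,p^k\rangle\ge-M\langle x,p^k\rangle-\varepsilon R_k\ge-MR_k^2/2-\varepsilon R_k.$$

As $R_k\to0$ and $\varepsilon$ is arbitrary, (17) and (18) yield

$$\langle g,y^k\rangle\ge\sigma^2\lambda_k-o(\lambda_k+d_k).\tag{19}$$

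*The regular case.* Since $\nu_*\in N_C(0)$, we have $\langle\nu_*,y^k\rangle\le\|\nu_*\|d_k$. Regularity gives $\phi(y^k)\ge\langle g-\nu_*,y^k\rangle-o(R_k)$. With (19), we obtain

$$\Phi(y^k)\ge\sigma^2\lambda_k+(L-\|\nu_*\|)d_k-o(\lambda_k+d_k).$$

By (6), $\|\nu_*\|<L$. The term $o(d_k)$ is therefore absorbed, and (8) follows.

*The semismooth case.* Fix $\kappa\in\,]0,1[$. The set $\kappa C$ has the same tangent cone at $0$ as $C$, so (4) gives

$$d(y,\kappa C)=d(y,C)+o(\|y\|)\quad(y\to0).\tag{20}$$

Define

$$W(y):=\max_{x\in\kappa C}\big(\langle y,x\rangle-\tfrac12\|x\|^2\big)=\tfrac12\big(\|y\|^2-d(y,\kappa C)^2\big).$$

The maximum is attained at $P_{\kappa C}(y)$, and hence

$$W(y)-W(y')\le\langle y-y',P_{\kappa C}(y)\rangle.$$

By (13), the feasibility step from $z^j$ to $y^{j+1}$ lowers $W$ by at most $\kappa A_j/2$. A perturbation step from $y=y^{j,n}$ to $y-\alpha s$, with $j\ge k$, lowers it by at most

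$$\alpha\langle s,P_{\kappa C}(y)\rangle\le\alpha\big(\langle s,y\rangle+L\,d(y,\kappa C)\big)\le\alpha\big(\Phi(y)+o(R_k)\big),$$

where we used semismoothness and (20).

Let $S_k$ be the double sum in (9). Summing over all steps after $y^k$, and using $W(0)=0$, gives

$$W(y^k)\le S_k+\kappa R_k^2/2+o(\lambda_kR_k).$$

Since $\kappa$ is arbitrary, (17) and (20) imply

$$\|y^k\|^2-d_k^2\le2S_k+o(\lambda_k^2+d_k^2).$$

By (19) and the Cauchy–Schwarz inequality, $\sigma^2\lambda_k^2\le\|y^k\|^2+o(\lambda_k^2+d_k^2)$. Therefore

$$2(S_k+d_k^2)\ge\sigma^2\lambda_k^2+d_k^2-o(\lambda_k^2+d_k^2),$$

which proves (9). ∎

**Proof of Corollary 4.1.** With the same normalization, $C$ is a subspace, and projecting onto any $C_i$ moves a point orthogonally to $C$. Hence $x^{[k]}=P_C(y^k)=P_C(q^k)$. Also $g=P_C(s_*)$. By regularity,

$$\phi(x^{[k]})\ge\langle s_*,P_C(q^k)\rangle-o(\lambda_k)=\langle g,q^k\rangle-o(\lambda_k),$$

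and (18) applies. ∎

### 5.3 Proof of Theorem 4.2

**Proof.** Lemma 5.2 shows that the algorithm is well defined and strictly decreases $\phi$. Consider an infinite run.

*Summable steps give a stationary limit.* Suppose that $\sum_k\beta_k<\infty$ and that the limit $y^*$ has $\sigma:=\sigma(y^*)>0$. The iterates are feasible and their values decrease, so (9) implies

$$\phi(y^k)-\phi(y^*)\ge(\sigma^2/2-o(1))\lambda_k.\tag{21}$$

For large $k$ we have $\beta_k<\eta_0$. The trial step $\beta_k'$ that precedes $\beta_k$ was rejected, and $\beta_k'/\beta_k\to1$ by (10). With $L$ a Lipschitz constant near $y^*$, it follows that

$$\begin{aligned}
\phi(y^k)-\phi(y^{k+1})&\le\phi(y^k)-\phi(y^k(\beta_k'))+L(\beta_k'-\beta_k)\\
&\le c(\beta_k')L\beta_k'+L(\beta_k'-\beta_k)=o(\beta_k).
\end{aligned}$$

Summation gives $\phi(y^k)-\phi(y^*)=o(\tau_k)=o(\lambda_k)$, contradicting (21).

*Proof of (i).* Let $\bar x$ be a cluster point. Then $\varepsilon_k:=\phi(y^k)-\phi(\bar x)$ is positive and decreases to zero. Suppose that $\bar x$ is not stationary, and take a $\mu$-good ball $B(\bar x,r)$ with $\mu=\sigma(\bar x)/2$. With $h$ as in Lemma 5.3, choose $k$ such that

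$$\|y^k-\bar x\|\le r/2\qquad\text{and}\qquad\frac{40\,\varepsilon_k}{\mu\,c(h)}<r/2.$$

By Lemma 5.3(ii), the run cannot leave the ball after index $k$. By Lemma 5.3(i), its steps are summable. It therefore converges to $\bar x$, which contradicts the first part of the proof.

*Proof of (ii).* If $\|y^k\|\not\to\infty$, there is a cluster point $\bar x$, and it is stationary by (i). Define $\varepsilon_k$ as above. If the steps are summable we are done, so assume that they are not. Then case (i) of Lemma 5.3 never occurs.

The convex set $C\cap B(\bar x,1)$ contains $\bar x$ and an iterate with a larger value. So $K_\varepsilon\ne\emptyset$ for all small $\varepsilon>0$. Let $\theta$ and $p$ be given by Lemma 5.4, and put $\gamma:=(1-\theta)/2$.

Let $k$ be large, with $y^k\in B(\bar x,1)$. Then $y^k\in K_{\varepsilon_k}$. We apply Lemma 5.3 to the ball provided by Lemma 5.4(ii). Its parameters satisfy

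$$\mu=\varepsilon_k^\theta,\qquad h\ge\varepsilon_k^{\theta+p}/(32L),\qquad\phi(x)=\phi(y^k).$$

By (11), $c(h)\ge\varepsilon_k^\gamma$ for large $k$, so that $\mu c(h)\ge\varepsilon_k^{1-\gamma}$. By (14) and the concavity of $\varepsilon\mapsto\varepsilon^\gamma$, there is $j>k$ with

$$\max_{k\le i\le j}\|y^i-y^k\|\le40\,\varepsilon_k^{\gamma-1}(\varepsilon_k-\varepsilon_j)\le\frac{40}{\gamma}\big(\varepsilon_k^\gamma-\varepsilon_j^\gamma\big).\tag{22}$$

Given $\zeta\in\,]0,1]$, choose a large $k$ with

$$\|y^k-\bar x\|+40\,\varepsilon_k^\gamma/\gamma\le\zeta.$$

Apply (22) at $k$, then at $j$, and so on. The right-hand sides telescope. Each new starting point thus lies in $B(\bar x,\zeta)\subseteq B(\bar x,1)$, which permits the next application, and all later iterates lie in $B(\bar x,\zeta)$. Hence $y^k\to\bar x$. ∎

### 5.4 Limits of the results

**Example 5.1 (The usual backtracking parameters).** Let $C=\mathbb R^2$ and $\phi(x)=p|x_1|+qx_2$, where $p,q>0$ and $p^2+q^2=1$. There are no stationary points.

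If $c$ is a constant larger than $q^2$, then every run that avoids the line $x_1=0$ satisfies $(c-q^2)\sum_k\beta_k\le p|y^0_1|$, and so it stalls. This is the argument of [10].

If instead $c(\beta)\to0$ but $\eta_\ell=a^\ell$ with $0<a<1$, take $p^2=(1+a)/2$. Start with $|x_1|=\beta/(2p)$, where $\beta$ is a trial step with $c(\beta)\le1-a$. A trial step $\eta\ge\beta$ lowers $\phi$ by $\beta-a\eta$. So $\beta$ is the first step accepted, and it leads to $|x_1|=a\beta/(2p)$. By induction $\beta_k=a^k\beta$, and the run stalls.

**Example 5.2 (Semismoothness cannot be dropped).** Let $\eta_\ell$ and $c$ satisfy (10). Choose a subsequence $\beta_k=\eta_{\ell_k}$, with $\ell_0\ge1$, so sparse that

$$\tau_k:=\sum_{j\ge k}\beta_j<\eta_{\ell_k-1}\quad\text{for all }k.$$

Put $b_k:=c(\beta_k)\beta_k$, and let $U$ be the union of the disjoint intervals $]\tau_k-b_k+b_{k+1},\ \tau_k+b_k[$. Let $H(\xi)$ be the measure of $U\cap\,]-\infty,\xi[$, so that $H(\tau_k)=\sum_{j\ge k}b_j$. On $C=\mathbb R^2$, define the Lipschitz function

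$$\phi(x):=H(x_1)+\operatorname{sgn}(x_2)\max\big\{|x_2|-\tfrac12d(x_1,\mathbb R\setminus U),\,0\big\}.$$

Almost everywhere, its gradient is $(0,1)$, $(1,0)$ or $(1\pm\frac12,1)$. Every subgradient therefore satisfies $s_1+s_2\ge1$, and no point is stationary.

Near $(\tau_k,0)$ the gradient is $(1,0)$. From this point, a trial step $\eta>\beta_k$ exceeds $\tau_k$. It lowers $\phi$ by $H(\tau_k)\le c(\beta_k)\tau_k<c(\eta)\eta$, and is rejected. The step $\beta_k$ lowers $\phi$ by $b_k$, and is accepted. Thus $y^k=(\tau_k,0)$ is a run of Algorithm 4.2, and it stalls at the origin.

**Example 5.3 (Two sets and the nonascent test).** Fix $N$ and any countable set of permitted step-sizes. Let $q^2=1/(6N)$ with $q>0$, and let

$$\phi(x)=|x_1|+qx_2,\qquad C_1=\{x\mid x_1=0\},\qquad C_2=\{x\mid x_2\ge-1\}.$$

Use the operator $(P_{C_1}+P_{C_2})/2$. The solution of (1) is $(0,-1)$. We claim that, for almost every $y^0$ with $|y_1^0|\le1/(24N)$ and $y^0_2\ge0$, every run of Algorithm 4.1 that passes the test (2) stalls. This holds even if summability is not imposed.

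For all but countably many values of $y_1^0$, no run meets the line $x_1=0$. All subgradients used then equal $(\pm1,q)$. Put $\xi_k:=|y_1^k|$ and $\Lambda_k:=\sum_n\alpha_{k,n}$. The test gives

$$|y_1^{k,n}|\le\xi_k+q^2\Lambda_k\quad\text{for }0\le n\le N_k.$$

Since $\alpha_{k,n}=|y_1^{k,n+1}-y_1^{k,n}|$, we get $\Lambda_k\le2N(\xi_k+q^2\Lambda_k)$. Hence $\Lambda_k\le3N\xi_k$ and $|y_1^{k,N_k}|\le\frac32\xi_k$.

The feasibility step halves the first coordinate and does not decrease the second. So $\xi_{k+1}\le\frac34\xi_k$ and $\sum_k\Lambda_k\le12N\xi_0\le\frac12$. The run therefore converges to a point whose second coordinate is at least $-\frac12$.

## 6 Conclusions

The second alternative of the Censor–Zaslavski theorem has a counterpart in objective values, and this counterpart survives the loss of convexity. A run that stalls must keep reducing its objective or its infeasibility in proportion to its remaining step-sizes. Thus a nonascending feasible run whose decreases are small compared with its steps cannot stall on a semismooth objective.

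Algorithm 4.2 enforces this behavior. Its Armijo parameter tends to zero and its trial steps become relatively dense, which gives stationarity. The parameter tends to zero more slowly than every power of the step-size, which gives convergence for semialgebraic data.

The results are asymptotic, and we give no bound on the number of iterations. Corollary 4.1 compares the superiorized limit with unperturbed runs from late iterates, not with the run from $y^0$. Theorem 4.2 requires the projection onto $C$. Example 5.3 shows that an extension to several sets cannot rest on the test (2) with a bounded number of inner steps and a prescribed list of trial steps.
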